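# A short proof of the sharp oracle inequality in stable nonparametric autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the sharp oracle inequality announced by Pchelintsev and Povzun for their shrinkage model selection procedure. The conditions and the normalization of the penalty follow Arkoun, Brua and Pergamenshchikov: the signal is Lipschitz with modulus bounded by a constant less than one, and the noise is i.i.d. and sub-Gaussian. Estimation errors are compared on each trajectory, so the probability that the sequential procedure fails never has to be estimated. The announced constant $(1-\delta)/(1-2\delta)$ is obtained for every fixed $0<\delta<1/3$, with a remainder sequence that depends on $\delta$. With the constant $1+2\delta$, one sequence serves all $\delta$.

## 1. Introduction

Let an unknown signal $S$ on $[0,1]$ be observed through the autoregression

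$$
y_k=S(t_k)y_{k-1}+\varepsilon_k,\qquad t_k=k/n,\qquad 1\le k\le n, \tag{1}
$$

where $y_0$ is a constant and $n\ge3$. Pchelintsev and Povzun [1] estimate $S$ by selecting from a family of shrinkage estimates. Their main result, Theorem 3.1, is a sharp oracle inequality, stated there without proof. Their construction rests on [2], and we work under the standing conditions of that paper.

**(C1)** The $\varepsilon_k$ are i.i.d. with a density $p\in\mathcal P$. This means that $E\varepsilon_1=0$, $E\varepsilon_1^2=1$ and $E\varepsilon_1^{2k}\le\varsigma^k(2k-1)!!$ for all $k\ge1$, where $1\le\varsigma=\varsigma(n)=o(n^a)$ for every $a>0$.

**(C2)** The signal belongs to the class $\Theta$ of $L$-Lipschitz functions with $|S|\le s_0$, for fixed $L>0$ and $0<s_0<1$. (In [2] it is also continuously differentiable.)

The robust risk of an estimate $\hat S$ is

$$
R(\hat S,S)=\sup_{p\in\mathcal P}E_{p,S}\|\hat S-S\|^2,\qquad \|f\|^2=\int_0^1f^2(t)\,dt .
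$$

The closest proved result we know is that of Arkoun, Brua and Pergamenshchikov [2, Theorem 5.4]. It treats estimates without shrinkage and has the constant $(1+4\delta)(1+\delta)^2/(1-6\delta)$ for $\delta\le1/12$. Its proof uses concentration of $\sum y_k^2$, consistency of pilot estimates, a bound on the probability that some stopping rule fails, and a transfer from the grid norm to the integral norm. For shrinkage estimates in semimartingale regression, an oracle inequality is proved in [3] under further conditions on the noise and on the amount of shrinkage.

Our aim is a proof with none of these steps. It uses three observations.

- When a stopping rule fails, all competing estimates are zero. In a comparison on each trajectory this event costs nothing, whatever its probability.
- Shrinkage and discretization add the same nonnegative amount to the squared error of every competitor.
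- For norms, rather than squared norms, the selection step amounts to factoring a difference of squares.

Several ingredients are borrowed. The extension of the stopped noise to the whole probability space and the martingale decomposition of its quadratic forms come from [2]. The projection on step functions is used in [3]. Comparing both the loss and a Mallows-type criterion with an ideal risk is the method of Li [4] and Kneip [5]; for oracle inequalities between norms see [5, 6]. The notation $\prec$ is a moment version of the stochastic domination of [7]. The only non-elementary result used is Burkholder's inequality [8].

## 2. Improved estimation method

We recall the estimates of [1], following [2] where a formula in [1] is misprinted. Write $[\cdot]$ for the integer part, fix $0<\gamma<1$, and put

$$
m=[\sqrt n],\qquad z_i=i/m,\qquad h=1/(2m),\qquad q=[(nh)^\gamma],
$$

$$
k_i=\min([nz_i+nh],n),\qquad l_i=k_{i-1}+1+q,\qquad M_i=k_i-l_i-1 .
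$$

For finitely many $n$, one of $M_1,\dots,M_m$ may be nonpositive. The sequential plan is then undefined, all estimates are set to zero, and the oracle inequalities are trivial. We exclude this case from now on, so that $cm\le M_i\le Cm$ with positive constants depending only on $\gamma$.

Let $\epsilon_n=1/(2+\ln n)$. The pilot estimate $\tilde S_i$ is the projection on $[-1+\epsilon_n,1-\epsilon_n]$ of $\sum y_{k-1}y_k/\sum y_{k-1}^2$, where both sums run over $k\le l_i$ with $|t_k-z_i|\le h$. The thresholds are $H_i=(1-\epsilon_n)M_i/(1-\tilde S_i^2)$. With $\mathcal F_k=\sigma(\varepsilon_1,\dots,\varepsilon_k)$, this gives

$$
H_i\ \text{is }\mathcal F_{l_i}\text{-measurable},\qquad cm\le H_i\le Cm\ln n. \tag{2}
$$

Set

$$
A_{i,k}=\sum_{j=l_i+1}^k y_{j-1}^2,\qquad B=\bigcap_{i=1}^m\{A_{i,k_i-1}\ge H_i\}.
$$

On $B$, let $\tau_i$ be the first $k$ with $A_{i,k}\ge H_i$, and define $\kappa_i\in(0,1]$ by $A_{i,\tau_i-1}+\kappa_i^2y_{\tau_i-1}^2=H_i$. The sequential estimates and their Fourier coefficients are

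$$
Y_i=\frac1{H_i}\Big(\sum_{k=l_i+1}^{\tau_i-1}y_{k-1}y_k+\kappa_iy_{\tau_i-1}y_{\tau_i}\Big),
\qquad
\hat\theta_j=\frac1m\sum_{i=1}^mY_i\phi_j(z_i).
$$

Here $(\phi_j)_{j\le m}$ is the trigonometric basis, normalized so that the matrix $O=(\phi_j(z_i)/\sqrt m)_{i,j}$ is orthogonal.

Fix an integer $0\le d\le m$; in [1], $d=2+[\ln n]$. The first $d$ coefficients are shrunk:

$$
\theta_j^*=\Big(1-\frac{c_n}{(\hat\theta_1^2+\dots+\hat\theta_d^2)^{1/2}}\Big)\hat\theta_j\quad(j\le d),
\qquad \theta_j^*=\hat\theta_j\quad(j>d).
$$

The value of the constant $c_n$ will play no role. Let $\Lambda\subset[0,1]^m$ be a nonempty nonrandom set of weight vectors such that, for a fixed $K$,

$$
\operatorname{card}\Lambda\le n^K,\qquad \lambda_1=\dots=\lambda_d=1\quad\text{for all }\lambda\in\Lambda. \tag{3}
$$

The family of weights in [1] satisfies (3), since its size is bounded by a power of $\ln n$. For $\lambda\in\Lambda$, put $S_\lambda^*=0$ outside $B$, and on $B$ put

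$$
S_\lambda^*(t)=\sum_{j=1}^m\lambda_j\theta_j^*\phi_j(z_i),\qquad z_{i-1}<t\le z_i. \tag{4}
$$

Since these are step functions, we expand the cell averages of the signal:

$$
\bar S_i=m\int_{z_{i-1}}^{z_i}S(t)\,dt,\qquad \theta_j=\frac1m\sum_{i=1}^m\bar S_i\phi_j(z_i).
$$

The variance terms are

$$
v_j=\frac1{m^2}\sum_{i=1}^m\sigma_i^2\phi_j^2(z_i),\qquad \sigma_i^2=1/H_i. \tag{5}
$$

In the notation of [1], $v_j=s_{j,m}/m$. Formula (5) uses the observable conditional variances, as in [2]. The formula printed in [1] corresponds to $\sigma_i^2=E_{p,S}(1/H_i)$, which depends on the unknown $p$ and $S$. All statements below hold for both choices; the Appendix covers the second.

For a random variable $X$ and a number $u\ge0$, write $X\prec u$ if

$$
\|X\|_\nu:=(E_{p,S}|X|^\nu)^{1/\nu}\le C_{\nu,a}\,n^au\qquad\text{for all }\nu\ge2,\ a>0 .
$$

The constants may depend on $s_0,L,y_0,\gamma,K$ and the sequence $\varsigma(\cdot)$. They may not depend on $n,p,S$, or on any index or vector appearing in $X$. We write $|x|$ and $(x,x')$ for the Euclidean norm and inner product.

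**Proposition 2.1** *Assume (C1) and (C2). There is a random vector $\zeta\in\mathbb R^m$, defined on the whole probability space, such that $\hat\theta=\theta+\zeta$ on $B$ and, for all nonrandom $x\in\mathbb R^m$,*

$$
(x,\zeta)\prec\frac{|x|}{m},\qquad Q(x):=\sum_{j=1}^mx_j(\zeta_j^2-v_j)\prec\frac{|x|}{m^2}. \tag{6}
$$

The proof is given in Section 4.1.

## 3. Model selection procedure

For $0\le\delta\le1$ the cost function is

$$
J(\lambda)=\sum_{j=1}^m\lambda_j^2(\theta_j^*)^2-2\sum_{j=1}^m\lambda_j(\theta_j^*\hat\theta_j-v_j)+\delta\sum_{j=1}^m\lambda_j^2v_j .
$$

The penalty is normalized as in [2, (4.15)]. The display in [1] omits its factor $1/m$, which we treat as a misprint. The selected estimate is

$$
S^*=S^*_{\lambda^*},\qquad \lambda^*\in\operatorname*{argmin}_{\lambda\in\Lambda}J(\lambda). \tag{7}
$$

**Theorem 3.1** *Assume (C1), (C2) and (3). There is a random variable $0\le W\prec n^{-1/2}$, not depending on $\delta$, such that for all $n\ge3$ and $0\le\delta\le1$, almost surely,*

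$$
\|S^*-S\|\le\sqrt{1+\delta}\,\min_{\lambda\in\Lambda}\|S_\lambda^*-S\|+4W. \tag{8}
$$

*Consequently, there is a sequence $V_n$, not depending on $S\in\Theta$, $\delta$ or $t$, such that $V_n=o(n^a)$ for every $a>0$ and*

$$
R(S^*,S)\le(1+\delta+t)\min_{\lambda\in\Lambda}R(S_\lambda^*,S)+\frac{V_n}{tn},\qquad 0<t\le1. \tag{9}
$$

Taking $t=2\delta^2/(1-2\delta)$ gives the inequality announced in [1].

**Corollary 3.2** *Under the same conditions, for every $0<\delta<1/3$ and every $n\ge3$,*

$$
R(S^*,S)\le\frac{1-\delta}{1-2\delta}\min_{\lambda\in\Lambda}R(S_\lambda^*,S)+\frac{U_n}{\delta n}, \tag{10}
$$

*where $U_n=V_n/(2\delta)$. For each fixed $\delta$, $U_n/n^a\to0$ for every $a>0$.*

**Dependence on $\delta$.** The statement in [1] does not say whether $U_n$ may depend on $\delta$; ours does. The single sequence $V_n/(2\delta_n)$ serves all $\delta\ge\delta_n$ whenever $1/\delta_n=o(n^a)$ for every $a>0$, for instance when $\delta_n$ is a negative power of $\ln n$. Taking $t=\delta$ in (9) gives $U_n=V_n$ for all $\delta$, with the constant $1+2\delta$. We do not prove (10) with a $\delta$-free sequence when $\delta$ decreases like a power of $n$.

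For $d=0$ and $t=\delta$, inequality (9) also implies [2, Theorem 5.4], with a smaller constant and for larger families $\Lambda$.

## 4. Proofs

### 4.1. Proof of Proposition 2.1

By the inequalities of Minkowski and Hölder, relations $\prec$ can be added and multiplied. A common bound also passes to the maximum of polynomially many variables, because $\|\max_{k\le N}|X_k|\|_\nu\le N^{1/\nu}\max_k\|X_k\|_\nu$ and $\nu$ may be taken arbitrarily large.

Burkholder's inequality [8] states that, for martingale differences $X_k$ and $\nu\ge2$,

$$
\Big\|\sum X_k\Big\|_\nu\le C_\nu\Big\|\Big(\sum X_k^2\Big)^{1/2}\Big\|_\nu, \tag{11}
$$

where $C_\nu$ depends only on $\nu$. The right side is at most $C_\nu(\sum\|X_k\|_\nu^2)^{1/2}$. So, for martingale differences,

$$
X_k\prec u_k\ \text{ for all }k\quad\Longrightarrow\quad\sum X_k\prec\Big(\sum u_k^2\Big)^{1/2}. \tag{12}
$$

Condition (C1) gives $\max_k|\varepsilon_k|\prec1$. By (1) and (C2),

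$$
\max_k|y_k|\le|y_0|+\frac{\max_k|\varepsilon_k|}{1-s_0}\prec1 .
$$

*One window.* Fix $i$. Put $A'_k=\min(A_{i,k},H_i)$ for $l_i\le k<k_i$, and $A'_{k_i}=H_i$. With $\operatorname{sign}0=1$, define

$$
w_k=\operatorname{sign}(y_{k-1})\sqrt{A'_k-A'_{k-1}}\quad(l_i<k\le k_i),\qquad
\eta_i=\frac1{H_i}\sum_kw_k\varepsilon_k .
$$

Each $w_k$ is bounded and $\mathcal F_{k-1}$-measurable, and $\sum_k w_k^2=H_i$. Therefore

$$
E(\eta_i\mid\mathcal F_{l_i})=0,\qquad E(\eta_i^2\mid\mathcal F_{l_i})=1/H_i,\qquad \eta_i\prec m^{-1/2}. \tag{13}
$$

The last bound follows from (2) and (11), since $\sum_k(w_k\varepsilon_k/H_i)^2\le\max_k\varepsilon_k^2/H_i$. As $k_{i-1}<l_i<k_i$, both $\eta_i$ and $\eta_i^2-1/H_i$ are martingale differences for the filtration $(\mathcal F_{k_i})$.

On $B$, the weight $w_k$ equals $y_{k-1}$ before $\tau_i$, equals $\kappa_iy_{\tau_i-1}$ at $\tau_i$, and vanishes afterwards. Thus $Y_i=H_i^{-1}\sum_k w_ky_k$, and (1) gives

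$$
Y_i-\bar S_i-\eta_i=\frac1{H_i}\sum_kw_k^2\big(S(t_k)-\bar S_i\big)+\frac{(\kappa_i-\kappa_i^2)\,y_{\tau_i-1}^2S(t_{\tau_i})}{H_i}.
$$

Call this quantity $b_i$ on $B$, and put $b_i=0$ outside $B$. Each $t_k$ in the sum lies within $3h$ of every point of $[z_{i-1},z_i]$. Hence

$$
\max_i|b_i|\le3Lh+\frac{\max_ky_k^2}{cm}\prec\frac1m .
$$

Define

$$
\xi=m^{-1/2}O^\top\eta,\qquad \beta=m^{-1/2}O^\top b,\qquad \zeta=\xi+\beta .
$$

Then $\hat\theta=\theta+\zeta$ on $B$, and $|\beta|\le\max_i|b_i|\prec1/m$.

*Linear forms.* By (12) and (13),

$$
(x,\xi)=m^{-1/2}\sum_i(Ox)_i\,\eta_i\prec|x|/m .
$$

Together with $|(x,\beta)|\le|x||\beta|$, this proves the first bound in (6). It also gives $\max_j|\xi_j|\prec1/m$.

*Quadratic forms.* Let $G=O\operatorname{diag}(x)O^\top$, so that $\sum_{i,l}G_{il}^2=|x|^2$. Then

$$
\sum_jx_j(\xi_j^2-v_j)=\frac1m\sum_iX_i,\qquad
X_i=G_{ii}\Big(\eta_i^2-\frac1{H_i}\Big)+2\eta_i\sum_{l<i}G_{il}\eta_l .
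$$

By (13), the $X_i$ are martingale differences. Applying (12) to the inner sum gives $X_i\prec m^{-1}(\sum_lG_{il}^2)^{1/2}$, and a second application gives $\sum_iX_i\prec|x|/m$. Finally,

$$
\Big|\sum_jx_j(\zeta_j^2-\xi_j^2)\Big|\le|x|\,|\beta|\,\big(2\max_j|\xi_j|+|\beta|\big)\prec\frac{|x|}{m^2}.
$$

This proves the second bound in (6). $\square$

### 4.2. Proof of Theorem 3.1

In this proof all vectors and sums are restricted to the coordinates $j>d$, and vectors are multiplied coordinatewise. Put

$$
P(\lambda)=\sum\lambda_j^2v_j,\qquad r(\lambda)=\big(|(1-\lambda)\theta|^2+P(\lambda)\big)^{1/2},
$$

$$
e_1(\lambda)=Q(\lambda^2)-2\big(\lambda(1-\lambda)\theta,\zeta\big),\qquad
e_2(\lambda)=2\big((1-\lambda)^2\theta,\zeta\big)-Q(2\lambda-\lambda^2),
$$

$$
W=\max_{\lambda\in\Lambda}\frac{\max(|e_1(\lambda)|,|e_2(\lambda)|)}{r(\lambda)} .
$$

If $r(\lambda)=0$, the numerator also vanishes, and the ratio is read as zero.

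*The size of $W$.* Consider the nonrandom quantity $\rho(\lambda)=|(1-\lambda)\theta|+|\lambda|/m$. By (6), $e_1(\lambda)\prec\rho(\lambda)/m$ and $e_2(\lambda)\prec\rho(\lambda)/m$. By (2) and (5), $v_j\ge c/(m^2\ln n)$, so $\rho(\lambda)\le C\sqrt{\ln n}\;r(\lambda)$. Taking the maximum over at most $n^K$ vectors gives $W\prec1/m$, that is, $W\prec n^{-1/2}$.

*Selection.* Outside $B$ all the estimates vanish, so (8) holds. On $B$, let $\ell(\lambda)=|\lambda\hat\theta-\theta|$. By (3), (4) and Pythagoras' theorem,

$$
\|S_\lambda^*-S\|^2=D+\ell(\lambda)^2. \tag{14}
$$

Here $D\ge0$ is the squared error in the first $d$ coordinates plus the squared distance from $S$ to the step function with values $\bar S_i$. It does not depend on $\lambda$. Neither do the terms of $J(\lambda)$ with $j\le d$. Substituting $\hat\theta=\theta+\zeta$ therefore gives

$$
\ell(\lambda)^2=r(\lambda)^2+e_1(\lambda),\qquad
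J(\lambda)=J_0+r(\lambda)^2+\delta P(\lambda)+e_2(\lambda), \tag{15}
$$

where $J_0$ does not depend on $\lambda$.

The first identity gives $|\ell^2-r^2|\le Wr$, and hence $|\ell-r|\le W$ throughout $\Lambda$.

Fix $\lambda\in\Lambda$ and write $s=\sqrt{1+\delta}\,r(\lambda)$ and $r_*=r(\lambda^*)$. Since $J(\lambda^*)\le J(\lambda)$ and $0\le P\le r^2$, the second identity gives

$$
r_*^2-Wr_*\le s^2+Ws .
$$

This says that $(r_*-s)(r_*+s)\le W(r_*+s)$, so $r_*\le s+W$. It follows that

$$
\ell(\lambda^*)\le s+2W\le\sqrt{1+\delta}\,\big(\ell(\lambda)+W\big)+2W\le\sqrt{1+\delta}\,\ell(\lambda)+4W .
$$

By (14) and the triangle inequality in $\mathbb R^2$,

$$
\|S^*-S\|\le\big(D+(1+\delta)\ell(\lambda)^2\big)^{1/2}+4W\le\sqrt{1+\delta}\,\|S_\lambda^*-S\|+4W ,
$$

which is (8).

*Risks.* For $0<t\le1$ and $0\le\delta\le1$,

$$
\big(\sqrt{1+\delta}\,u+4W\big)^2\le(1+\delta+t)u^2+48W^2/t .
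$$

Apply this with $u=\|S_\lambda^*-S\|$. Take the expectation, then the supremum over $p$, then the minimum over $\lambda$. This gives (9) with

$$
V_n=48\,n\sup_{S\in\Theta}\sup_{p\in\mathcal P}E_{p,S}W^2 .
$$

Since $W\prec n^{-1/2}$, the sequence $V_n$ is finite and is $o(n^a)$ for every $a>0$. $\square$

## 5. Conclusion

For a stable Lipschitz signal and i.i.d. sub-Gaussian noise, the oracle inequality follows from the two moment bounds (6) and the two identities (15). For the observable procedure, the proof uses only property (2) of the thresholds. It allows any modification of the first $d$ coefficients that does not depend on $\lambda$, and it does not use the risk improvement asserted in [1, Theorem 2.1]. The accuracy of the pilot estimates and the probability of $B$ affect the size of the oracle risk, but are not needed to compare the selected estimate with the oracle.

## Appendix. Unconditional variances

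This appendix is needed only if $\sigma_i^2=E_{p,S}(1/H_i)$ is used in (5). The lower bound on $v_j$ still holds, so only the second bound in (6) has to be checked. Put $T_i=\tilde S_i^2\in[0,1]$. The form $Q(x)$ changes by

$$
\frac1m\sum_iG_{ii}\Big(\frac1{H_i}-E\frac1{H_i}\Big)=-\frac1{m^2}\sum_ig_i(T_i-ET_i),
\qquad g_i=\frac{mG_{ii}}{(1-\epsilon_n)M_i}.
$$

Since $|g|\le C|x|$, it suffices to show that $\sum_i g_i(T_i-ET_i)\prec|g|$.

Put $T'_1=T_1$. For $i\ge2$, compute $T'_i$ in the same way as $T_i$, but from the solution $y'$ of (1) restarted at $y'_{k_{i-2}}=0$. Then $T'_i$ depends only on the $\varepsilon_k$ with $k_{i-2}<k\le k_i$. The $T'_i$ with even $i$ are independent, and so are those with odd $i$. By (12), $\sum_i g_i(T'_i-ET'_i)\prec|g|$. As $\sum_i|g_i|\le n|g|$, it remains to prove that $T_i-T'_i\prec1/n$.

Write the two pilot ratios as $N/Z$ and $N'/Z'$. They involve only values $y_k,y'_k$ with $k\ge k_{i-1}-1\ge k_{i-2}+m-1$. For these,

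$$
|y_k-y'_k|\le s_0^{m-1}|y_{k_{i-2}}| .
$$

Let $\Omega_i$ be the event that $|\varepsilon_k|\ge1/2$ for at least one of the $q$ indices $k_{i-1}<k<l_i$. We have $\varepsilon_k^2\le2(y_k^2+y_{k-1}^2)$, and likewise for $y'$, so $Z,Z'\ge1/8$ on $\Omega_i$. Hence

$$
|T_i-T'_i|\,1_{\Omega_i}\le16|N-N'|+128|N'|\,|Z-Z'|\prec n^2s_0^{m-1}\le C/n .
$$

By the Cauchy–Schwarz inequality,

$$
3/4\le E\,\varepsilon_1^21_{\{|\varepsilon_1|\ge1/2\}}\le\big(3\varsigma^2\,\mathbf P(|\varepsilon_1|\ge1/2)\big)^{1/2}.
$$

Therefore $\mathbf P(\Omega_i^c)\le\exp(-3q/(16\varsigma^2))$. Since $q\ge cn^{\gamma/2}$, this decreases faster than every power of $n$. Thus $|T_i-T'_i|\,1_{\Omega_i^c}\le1_{\Omega_i^c}\prec1/n$. $\square$
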